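# The Statistical Price of Positive Definiteness in Gaussian Graphical Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian graphical regression models the precision matrix of $p$ responses as an affine function of $q$ covariates. A fitted model assigns a distribution to a new subject only if that subject's fitted precision matrix is positive definite. We determine how often an accurate affine fit must fail this requirement when the covariates are bounded and their distribution is unknown. Suppose that there are $n$ observations, each node has at most $s\le n/\log^6 q$ nonzero coefficients, and $q$ exceeds $pn$ by a polynomial factor. For well-conditioned models, the minimax failure probability among accurate estimators is negligible if $s\le c\sqrt{n/\log q}$. It is of exact order $\min\{1,p(s\log q/n)^2\}$ if $s\ge C\sqrt{n/\log q}$. A convex correction of the nodewise lasso attains this order, while the estimator of Liu and Yu can fail with probability of order $\min\{1,ps\log q/n\}$. If the true precision matrices have no uniform eigenvalue lower bound, $s\to\infty$ and $p\ge n^{3/2}$, there is also a price below the square-root threshold. Positive definiteness for even half of the new subjects then raises the attainable squared error from order $s\log q/n$ to order $s^2\log q/n$. The lower bounds place no limit on computation.

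## 1 Introduction

A Gaussian graphical model encodes the conditional independences of a random vector $X\in\mathbb R^p$ in the zeros of its precision matrix (Lauritzen, 1996). In high dimensions, these zeros can be found by a sparse regression of each coordinate on the others (Meinshausen and Bühlmann, 2006).

In gene expression studies, the network may vary with a subject's genotype. Given covariates $U\in\mathbb R^q$, Gaussian graphical regression takes

$$
X\mid U=u\sim N(\mu(u),\Omega(u)^{-1}),\qquad \Omega(u)=B_0+\sum_{h=1}^q u_hB_h, \tag{1}
$$

with sparse symmetric matrices $B_h$. Zhang and Li (2023) introduced this model with a linear mean and fitted it in two stages. Liu and Yu (2024) made the natural parameter $\Omega(u)\mu(u)$ linear instead, so that each nodewise problem is jointly convex. Their estimator, `cspine`, has squared nodewise error $O(s\log(pq)/n)$ when each node has $s$ nonzero coefficients and $s\log(pq)=o(\sqrt n/\log n)$.

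Liu and Yu note that the fitted matrix $\hat\Omega(u)$ need not be positive definite. This matters especially in their parametrization, where even the fitted mean requires inverting $\hat\Omega(u)$. They refer to a rescaling proposed by Zhang and Li. Wang and Gao (2025) instead write $\Omega(u)$ as a nonnegative combination of positive definite matrices. Both remedies keep the affine form (1). To our knowledge, no lower bound on the cost of such remedies has been published.

Without covariates there is no cost, since projection onto $\{\Omega\succeq cI\}$ cannot increase the Frobenius distance to a true matrix in that set. In particular, the spectral norm lower bounds of Cai, Liu and Zhou (2016) do not obstruct positive definiteness. The same projection argument works if the support of $U$ is known. However, the assumptions of Liu and Yu allow dependent covariates with an unknown distribution, and the true $\Omega(u)$ need only be positive definite at values that occur. The constraint must then be learned along with the parameters.

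In this work, we determine the resulting cost up to constant factors, in a regime with many covariates. Section 2 formulates the problem, and Section 3 gives an estimator defined by convex programs. Section 4 states three results.

- For well-conditioned models with $s$ above a constant multiple of $\sqrt{n/\log q}$, the optimal failure probability of an accurate affine fit is of order $\min\{1,p(s\log q/n)^2\}$. We also quantify the benefit of covariate vectors observed without responses.
- In the same regime, `cspine` can fail with probability of order $\min\{1,ps\log q/n\}$.
- Without a uniform eigenvalue lower bound, and with sufficiently many responses, positive definiteness costs a factor of order $s$ in squared error. This occurs within the sparsity regime of Liu and Yu.

Section 5 discusses limitations. The proofs are in Appendices A and B.

We write $[m]=\{1,\dots,m\}$ and $u_0=1$. An *array* is a tuple $A=(A_0,\dots,A_q)$ of symmetric $p\times p$ matrices, and $A(u)=\sum_{h\ge0}u_hA_h$. The vector $A_{(j)}\in\mathbb R^{p(q+1)}$ concatenates their $j$-th rows, and $\|A\|^2=\sum_h\|A_h\|_F^2$. The operator norm of a symmetric matrix is at most its largest absolute row sum, so

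$$
\|A(u)\|_{\rm op}\le\max_j\|A_{(j)}\|_1\qquad\text{for all }u\in[-1,1]^q. \tag{2}
$$

## 2 Model Formulation and Positive Definiteness

### 2.1 Nodewise Regression Under the Natural Parametrization

Following Liu and Yu, let $B_1,\dots,B_q$ have zero diagonals, and let

$$
\mu(u)=\Omega(u)^{-1}\operatorname{diag}(B_0)\Gamma u,\qquad \Gamma=(\gamma_1,\dots,\gamma_p)^\top .
$$

Set $\sigma_j^2=1/[B_0]_{jj}$ and $\beta_{jkh}=-\sigma_j^2[B_h]_{jk}$ for $k\ne j$. Then

$$
X_j=U^\top\gamma_j+\sum_{k\ne j}\sum_{h=0}^q\beta_{jkh}U_hX_k+\varepsilon_j=Z_j^\top\vartheta_j+\varepsilon_j. \tag{3}
$$

Here $\vartheta_j=(\gamma_j,\beta_j)$, the vector $Z_j$ collects the regressors, and $\varepsilon_j\sim N(0,\sigma_j^2)$ is independent of $Z_j$.

### 2.2 Accuracy and Failure Probability

We observe the covariates $u^{(1)},\dots,u^{(N)}$ of $N$ independent subjects and the responses of the first $n\le N$. The usual setting is $N=n$. Taking $N>n$ allows for an additional panel of genotypes.

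An estimator returns an array $\hat B$, which defines $\hat\Omega(u)=\hat B(u)$. It may be randomized or dense, and its diagonal may depend on $u$. For a class $\mathcal Q$ of models, define

$$
\operatorname{Err}_{\mathcal Q}(\hat B)=\sup_{\mathcal Q}\mathbb E\min\Big\{1,\frac{\|\hat B-B\|^2}{p}\Big\},\qquad
\operatorname{Fail}_{\mathcal Q}(\hat B)=\sup_{\mathcal Q}\mathbb P\{\hat\Omega(U^*)\not\succ0\},
$$

where $U^*$ is the covariate vector of an independent new subject. The first criterion is the average squared error per node. Truncating it at one strengthens the lower bounds. The second is the expected fraction of subjects to whom the fit assigns no distribution. The constant fit $\hat\Omega=I$ never fails, so the question is how small both criteria can be together.

## 3 Estimation

The procedure uses the sparsity bound $s$ and the regularity constant $K$ of Section 4.

### 3.1 Nodewise Estimation

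On the first $n_1=\lfloor n/2\rfloor$ subjects, solve

$$
\min_{\vartheta}\ \frac1{2n_1}\sum_{i\le n_1}\big(x_j^{(i)}-\vartheta^\top z_j^{(i)}\big)^2+\lambda\|\vartheta\|_1,\qquad \lambda=C_0\sqrt{\log q/n}. \tag{4}
$$

This is the program of Liu and Yu without the group penalty. Let $(\hat\gamma_j,\hat\beta_j)$ be a solution and $\hat\sigma_j^2$ its mean squared residual. Up to the ordering of coordinates and structural zeros, $B_{(j)}=\sigma_j^{-2}(1,-\beta_j)$. We therefore set $\tilde B_{(j)}=\hat\sigma_j^{-2}(1,-\hat\beta_j)$.

Put $r_2=C_1\sqrt{s\log q/n}$ and $r_1=\sqrt s\,r_2$. Let $\mathcal C$ be the compact convex set of arrays $A$ such that $A_1,\dots,A_q$ have zero diagonals and

$$
\|A_{(j)}-\tilde B_{(j)}\|_2\le r_2,\qquad \|A_{(j)}-\tilde B_{(j)}\|_1\le r_1\qquad(j\in[p]).
$$

Symmetrizing nodewise estimates through row-wise distances follows Yuan (2010).

### 3.2 A Convex Correction

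Let $\rho=1/(3K)$ and $\nu=1+1/\log\{p(q+1)\}$. Define $\hat B$ as the unique solution of

$$
\min_{A\in\mathcal C}\ F(A):=\sum_{j=1}^p\|A_{(j)}-\tilde B_{(j)}\|_\nu^2
\quad\text{subject to}\quad A(u^{(i)})\succeq2\rho I\quad(n_1<i\le N). \tag{5}
$$

If (5) is infeasible or undefined, return $\hat\Omega=I$. The program is convex, has polynomial size, and uses no further responses. Wherever $\hat\Omega(u)\succ0$, the fitted mean is $\hat\mu(u)=\hat\Omega(u)^{-1}\operatorname{diag}(\hat B_0)\hat\Gamma u$.

## 4 Theoretical Properties

We first state the assumptions, then the upper and lower bounds, and finally compare them with earlier results. Fix $K>1$ and $\alpha\in(0,1)$. Positive constants $c,C$ depend only on $K$ and $\alpha$ and may change between occurrences. All statements concern sufficiently large $n$.

**Assumption 1.** The vector $U$ has mean zero and takes values in $[-1,1]^q$.

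**Assumption 2.** For every $j$, $\mathbb E\exp\{X_j^2/(4K)\}\le2$ and $\|\vartheta_j\|_0\le s$.

**Assumption 3.** For every $j$, the eigenvalues of $\mathbb E Z_jZ_j^\top$ lie in $[1/K,K]$. Also $0\prec\Omega(U)\preceq KI$ almost surely.

**Assumption 4.** Almost surely, $\Omega(U)\succeq K^{-1}I$.

**Assumption 5.** The dimensions satisfy $2\le p\le q$, $n\le N\le q$ and $1\le s\le n/\log^6q$.

Let $\mathcal P_0$ be the class of models satisfying Assumptions 1–3, and $\mathcal P$ the subclass that also satisfies Assumption 4. The distribution of $U$ varies over both classes. Assumptions 1–3 are the regularity conditions for Theorem 1 of Liu and Yu, together with an upper bound on $\Omega$. Two-sided eigenvalue bounds appear among their sufficient conditions and in Assumption 2 of Zhang and Li. Assumption 5 is in force throughout.

**Theorem 1.** *For suitable $C_0,C_1$ depending only on $K$, the estimator (5) has the following properties under every model in $\mathcal P$.*

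*(a) With probability at least $1-q^{-3}$,*

$$
\max_j\big\{\|\hat\gamma_j-\gamma_j\|_2^2+\|\hat B_{(j)}-B_{(j)}\|_2^2\big\}\le C\frac{s\log q}{n}
$$

*and*

$$
\mathbb E_{U^*}\Big[\tfrac1p\|\hat\mu(U^*)-\mu(U^*)\|_2^2\,\mathbf 1\{\hat\Omega(U^*)\succeq\rho I\}\Big]\le C\frac{s\log q}{n}.
$$

*(b) We have*

$$
\mathbb P\{\hat\Omega(U^*)\not\succeq\rho I\}\le C\,\frac{ps^2\log^2q}{nN}.
$$

*(c) If $s^2\log q\le cn$, the probability in (b) is at most $q^{-3}$.*

The next theorem shows that (b) cannot be improved above the threshold in (c), even if the required accuracy is relaxed to a small constant.

**Theorem 2.** *Suppose $pn\le q^{1-\alpha}$ and $s^2\log q\ge Cn$. Every estimator with $\operatorname{Err}_{\mathcal P}(\hat B)\le\eta$ satisfies*

$$
\operatorname{Fail}_{\mathcal P}(\hat B)\ge\big(1-C\sqrt\eta-o(1)\big)\min\Big\{1,\ c\,\frac{ps^2\log^2q}{nN}\Big\}.
$$

*The $o(1)$ term does not depend on the estimator.*

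Theorems 1 and 2 immediately give the minimax failure probability.

**Corollary 1.** *Suppose $pn\le q^{1-\alpha}$ and $Cs\log q/n\le\eta\le c$. Let $\delta^*$ be the infimum of $\operatorname{Fail}_{\mathcal P}$ over estimators with $\operatorname{Err}_{\mathcal P}\le\eta$. Then*

$$
\delta^*\le q^{-3}\ \ \text{if }s^2\log q\le cn,\qquad
\delta^*\asymp\min\Big\{1,\frac{ps^2\log^2q}{nN}\Big\}\ \ \text{if }s^2\log q\ge Cn.
$$

For comparison, `cspine` solves (4) on all $n$ subjects with the added penalty $\lambda_g\sum_{h\ge1}\|\beta_{j\cdot h}\|_2$. It estimates $\sigma_j^2$ by the residual sum of squares divided by $n$ minus the number of selected variables. It then symmetrizes the rows $\hat\sigma_j^{-2}(1,-\hat\beta_j)$. We allow any rule that returns a value between the two estimates of an entry, such as keeping the one of smaller magnitude.

**Proposition 1.** *Under the conditions of Theorem 2, `cspine` with $C\sqrt{\log q/n}\le\lambda=o(1)$ and $0\le\lambda_g\le\lambda$ has*

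$$
\operatorname{Fail}_{\mathcal P}\ge(1-o(1))\min\{1,\ c\,ps\log q/n\}.
$$

In the model used for this proposition, each nonisolated node has $s$ active groups with one nonzero coefficient each. The tuning in Theorem 1 of Liu and Yu then gives $\lambda_g=\lambda\asymp\sqrt{\log q/n}$, so it is covered when its leading constant is large.

Finally, we remove Assumption 4.

**Theorem 3.** *Suppose $K\ge4$, $s\to\infty$, $s^2\log q\le n$, $p\ge N^{3/2}$ and $pn\le q^{1-\alpha}$.*

*(a) Some estimator has $\operatorname{Err}_{\mathcal P_0}\le Cs\log q/n$.*

*(b) Some estimator has $\operatorname{Err}_{\mathcal P_0}\le Cs^2\log q/n$ and $\operatorname{Fail}_{\mathcal P_0}\le q^{-3}$.*

*(c) Every estimator with $\operatorname{Err}_{\mathcal P_0}\le\eta\,s^2\log q/n$ has $\operatorname{Fail}_{\mathcal P_0}\ge1-C\sqrt\eta-o(1)$.*

### 4.1 Understanding the Bounds

Take $N=n$ and $q^{-3}\le\delta\le1/2$. Within the scaling conditions of Corollary 1, the sample size needed for an accurate fit with failure probability at most $\delta$ is of order

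$$
s\log q\cdot\min\{s,\sqrt{p/\delta}\}.
$$

By Proposition 1, `cspine` needs at least order $s\log q\cdot\min\{s,p/\delta\}$.

When $p\ge n$, the transition is abrupt. Below a constant multiple of $\sqrt{n/\log q}$, an accurate fit can be positive definite for essentially every subject. Above a larger multiple, every uniformly consistent affine fit fails for almost every subject under some model. Thus the square-root sparsity condition of Liu and Yu is necessary for positive definiteness in this regime, up to logarithmic factors. This holds for every $K>1$, so the true precision and Gram matrices may be arbitrarily close to the identity.

Theorem 3 applies inside their sparsity regime, for example with $s=\lfloor n^{1/4}\rfloor$, $p=n^2$ and $q=n^4$. No affine rescaling can therefore add positive definiteness to their Theorem 1 while keeping both its assumptions and its rate.

The square in Corollary 1 has the following informal explanation. Suppose a few large coefficients would make $\Omega(u)$ indefinite on an event of probability $\pi$. Let $s$ coefficients of size $\theta$ cancel this effect, because their covariates have mean $b$ on that event. Cancellation requires $s\theta b\asymp1$. Those covariates remain hidden if $n\theta^2\lesssim\log q$ and $N\pi b^2\lesssim\log q$. This permits $\pi\asymp s^2\log^2q/(nN)$ for each of about $p/2$ edges, and the restriction $b\le1$ gives the threshold. Multiplying two individually undetectable perturbations is a device from lower bounds for a single coefficient (Ren et al., 2015; Cai and Guo, 2017).

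For the upper bound, Theorem 1(c) quantifies the remark of Zhang and Li that sufficiently sparse fits are asymptotically positive definite. Part (b) needs a different argument. Markov's inequality applied to the estimation error gives only $O(ps\log q/n)$. The general bound for sampled convex constraints (Calafiore and Campi, 2005) scales with the number of variables, here of order $p^2q$. We instead adapt the leave-one-out analysis of maximum-margin classifiers (Vapnik, 1998), using the norm of Grove, Littlestone and Schuurmans (2001) and Gentile (2003).

## 5 Discussion

We have determined the cost of requiring an accurate affine fit to be positive definite for new subjects. The lower bounds rely on many dependent covariates with an unknown distribution. As the dependence on $N$ shows, covariates observed without responses reduce the cost.

The restriction to affine fits is essential. Truncating the eigenvalues of $\hat\Omega(u)$ separately for each subject always gives a positive definite matrix. The result is generally no longer of the form (1), so it has no matrices $\hat B_h$ describing the covariate effects.

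Our hard models have order $s$ active covariates per node, and we do not determine the optimal failure probability under much stronger group sparsity. Adaptation to unknown $s$ and $K$, and the numerical performance of (5), also remain to be studied.

## Appendix A. Proofs of Theoretical Results

### A.1 Technical Lemmas

We use Bernstein's inequality in the following form (Vershynin, 2012, Proposition 5.16). If $\log q=o(n)$, an average of order $n$ independent variables with bounded sub-exponential norms is within $C\sqrt{\log q/n}$ of its mean with probability at least $1-q^{-10}$. Products of two sub-Gaussian variables are sub-exponential.

**Lemma 1** (Ball, Carlen and Lieb, 1994). *For $1<\nu\le2$ and $f(x)=\|x\|_\nu^2$,*

$$
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+(\nu-1)\|y-x\|_\nu^2 .
$$

**Lemma 2** (Rudelson and Zhou, 2013, bounded designs). *Let $Y_1,\dots,Y_n\in\mathbb R^d$ be i.i.d., with $\|Y_i\|_\infty\le M$ and the eigenvalues of $\mathbb EY_iY_i^\top$ in $[1/(2K),K]$. Put $w=CM^2s\log d$, and suppose $d\ge Cs$ and $n\ge w\log^3w$. With probability at least $1-\exp\{-cn/(M^2s)\}$,*

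$$
\frac1n\sum_i(Y_i^\top v)^2\ge c\|v\|_2^2
$$

*for all $v$ satisfying $\|v_{S^c}\|_1\le3\|v_S\|_1$ for some $|S|\le s$.*

**Lemma 3** (Friedman, 2008). *For every sufficiently large even $R$, there is a simple $16$-regular graph on $R$ vertices whose adjacency matrix has second largest eigenvalue at most $8$.*

The next lemma is the standard lasso argument (Bickel, Ritov and Tsybakov, 2009).

**Lemma 4.** *For suitable $C_0,C_1$ and every model in $\mathcal P_0$, there is an event $\mathcal E$, determined by the first $n_1$ subjects, with $\mathbb P(\mathcal E)\ge1-q^{-3}$. On this event, $B\in\mathcal C$ and $\max_j\|\hat\gamma_j-\gamma_j\|_2\le r_2$.*

*Proof.* Assumption 2 gives $\mathbb EX_j^2\le4K$. Hence $1/K\le\sigma_j^2\le4K$, and (3) gives $\|\vartheta_j\|_2^2\le K\,\mathbb EX_j^2\le4K^2$.

Let $Y=Z_j\mathbf 1\{\|X\|_\infty\le M\}$, where $M=C\sqrt{\log q}$ with a large constant. By Cauchy–Schwarz,

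$$
\|\mathbb EZ_jZ_j^\top-\mathbb EYY^\top\|_{\rm op}\le Cq^2\,\mathbb P(\|X\|_\infty>M)^{1/2}\le1/(2K).
$$

Lemma 2 applies to $Y$ by Assumption 5. Its conclusion then holds for the design matrix $\mathbf Z_j$ in (4), since truncation only decreases the sum of squares.

Bernstein's inequality gives $\|\mathbf Z_j^\top\boldsymbol\varepsilon_j/n_1\|_\infty\le\lambda/2$ and $|\|\boldsymbol\varepsilon_j\|_2^2/n_1-\sigma_j^2|\le C\sqrt{\log q/n}$. Let $\mathcal E$ be the event that all these conclusions hold for every $j$. A union bound gives the stated probability.

On $\mathcal E$, put $v=\hat\vartheta_j-\vartheta_j$ and $S=\operatorname{supp}\vartheta_j$. Optimality in (4) gives

$$
\|\mathbf Z_jv\|_2^2/n_1+\lambda\|v_{S^c}\|_1\le3\lambda\|v_S\|_1 .
$$

Thus $\|v\|_2$, $\|v\|_1/\sqrt s$ and $\|\mathbf Z_jv\|_2/\sqrt{n_1}$ are at most $C\lambda\sqrt s$. The triangle inequality gives $|\hat\sigma_j-\sigma_j|\le C\lambda\sqrt s=o(1)$. Finally,

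$$
\tilde B_{(j)}-B_{(j)}=\hat\sigma_j^{-2}(0,\beta_j-\hat\beta_j)+(\hat\sigma_j^{-2}-\sigma_j^{-2})(1,-\beta_j).
$$

Since $\|(1,\beta_j)\|_2\le C$ and $\|(1,\beta_j)\|_1\le C\sqrt s$, the result follows for large $C_1$. ∎

### A.2 Proof of Theorem 1

Condition on the first $n_1$ subjects and assume $\mathcal E$. The true array lies in $\mathcal C$ and satisfies $B(U)\succeq3\rho I$ almost surely, so (5) is feasible.

*Step 1: Parts (a) and (c).* Both $\hat B$ and $B$ lie in $\mathcal C$. Therefore

$$
\|\hat B_{(j)}-B_{(j)}\|_2\le2r_2,\qquad\|\hat B_{(j)}-B_{(j)}\|_1\le2r_1. \tag{6}
$$

With Lemma 4, this proves the first bound in (a). If $r_1\le\rho$, then (2) gives $\hat\Omega(U^*)\succeq\rho I$ almost surely, which proves (c).

For the mean, hold the estimates fixed and write

$$
\hat\Omega(U)\{\hat\mu(U)-\mu(U)\}
=\mathbb E\Big[\{\operatorname{diag}(\hat B_0)\hat\Gamma-\operatorname{diag}(B_0)\Gamma\}U-\{\hat\Omega(U)-\Omega(U)\}X\ \Big|\ U\Big].
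$$

The $j$-th coordinate inside the expectation is a linear combination of $Z_j$ and $X_j$ whose coefficient vector has norm at most $Cr_2$. Its second moment is at most $Cr_2^2$ by Assumptions 2 and 3. Jensen's inequality gives the second bound in (a).

*Step 2: The effect of deleting one constraint.* Relabel the $T=N-n_1$ constraint points and $U^*$ as $u^1,\dots,u^{T+1}$. Let $A^+$ solve (5) with all $T+1$ constraints, and let $A^{-i}$ solve it with the $i$-th constraint deleted. Define

$$
\mathcal I=\{i:A^{-i}(u^i)\not\succeq\rho I\},\qquad v_i=\|A^{-i}(u^i)-A^+(u^i)\|_{\rm op}.
$$

Then $v_i>\rho$ for $i\in\mathcal I$.

The array $A^+$ is feasible for the problem solved by $A^{-i}$. First-order optimality and Lemma 1 give

$$
F(A^+)-F(A^{-i})\ge(\nu-1)\sum_j\|A^+_{(j)}-A^{-i}_{(j)}\|_\nu^2\ge\kappa v_i^2,\qquad\kappa=\frac{\nu-1}{e^2}.
$$

The last step uses (2) and the inequality $\|x\|_1\le e\|x\|_\nu$ on $\mathbb R^{p(q+1)}$.

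For $i\in\mathcal I$, let $A^i=A^++(\rho/v_i)(A^{-i}-A^+)$. This array lies in $\mathcal C$ and satisfies every constraint except possibly the $i$-th. By construction and convexity of $F$,

$$
A^i(u^i)\succeq\rho I,\qquad F(A^i)\le F(A^+)-\kappa\rho v_i\le F(A^+)-\kappa\rho^2. \tag{7}
$$

*Step 3: Averaging.* Let $m=|\mathcal I|$ and $\bar A=(B+\sum_{i\in\mathcal I}A^i)/(m+1)\in\mathcal C$. For $i\in\mathcal I$,

$$
\bar A(u^i)\succeq\frac{3\rho+\rho+2\rho(m-1)}{m+1}I=2\rho I .
$$

All other constraints hold for every term of the average. Thus $F(A^+)\le F(\bar A)$, and (7) yields

$$
(m+1)F(A^+)\le F(B)+m\{F(A^+)-\kappa\rho^2\}.
$$

Since $F(A^+)\ge0$ and $F(B)\le pr_1^2$, we obtain

$$
m\le\frac{pr_1^2}{\kappa\rho^2}\le C\frac{ps^2\log^2q}{n}.
$$

The $T+1$ points are exchangeable, so the conditional probability that $\hat\Omega(U^*)\not\succeq\rho I$ equals $\mathbb Em/(T+1)$. Finally, $T\ge N/2$ and $\mathbb P(\mathcal E^c)\le q^{-3}\le1/(nN)$. This proves (b). ∎

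### A.3 A Family of Hard Models

One construction serves for all three lower bounds. Throughout, $\Gamma=0$. Fix an even square $m_0\ge36$, sufficiently large in terms of $K$, and set

$$
c_1=\alpha/300,\qquad\theta^2=c_1\log q/n,\qquad s_0=\lfloor s/\Delta\rfloor-m_0 .
$$

The response graph consists of $H=\lfloor p/R\rfloor$ disjoint copies, called blocks, of a $\Delta$-regular graph $G$ on $R$ vertices. Any remaining responses are isolated. We use three parameter settings.

- **Setting I (Theorem 2).** The graph $G$ is a single edge, $t=1$, $b=2/(s_0\theta)$, and $\pi=\min\{1/H,\ c_1\log q/(Nb^2)\}$.
- **Setting II (Theorem 3).** We take $\Delta=16$, $t=s_0\theta/2$, $b=1$ and $\pi=1/H$. The graph comes from Lemma 3, with $1/t\le R\le C/t$.
- **Setting III (Proposition 1).** This is Setting I with $\pi=\min\{1/H,\ c_2/(s_0b^2)\}$, for a small constant $c_2$ depending on $K$.

In Settings I and III, the inequalities $s^2\log q\ge Cn\ge Cs\log^6q$ force $s\to\infty$. In each setting, therefore, $s_0\asymp s$ and

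$$
b,t\in(0,1],\qquad s_0\theta b=2t,\qquad1\le Rt\le C,\qquad HR\ge p/2. \tag{8}
$$

In Setting II, $R\le\sqrt n$ for large $n$, so $H\ge N$. Thus in Settings I and II,

$$
N\pi b^2\le c_1\log q. \tag{9}
$$

*Covariates.* Give each edge $e$ its own set $V_e$ of $m_0$ *visible* covariates and its own pool of $m=\lfloor q/(8p)\rfloor-m_0$ further covariates. There are at most $8p$ edges, and $m-s_0\ge cnq^\alpha$. The unknown parameter is a *hidden* set $S_e$ of $s_0$ covariates in each pool.

For each subject, draw $J\in\{0,\dots,H\}$ with $\mathbb P(J=a)=\pi$ for $a\in[H]$. Independently draw $\xi$ uniformly from $\{\pm1\}^R$. If $J\ge1$, the edges of block $J$ are *active*, and we write $\xi_e=\xi_j\xi_k$ for such an edge $e=jk$. Given $(J,\xi)$, generate the following $\pm1$ covariates independently.

- For an inactive edge, $U_{V_e}$ is uniform on the sign vectors with $|\sum_{h\in V_e}U_h|=\sqrt{m_0}$.
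- For an active edge, $U_h=\xi_e$ on $V_e$, and the coordinates in $S_e$ are independent with mean $b\xi_e$.
- Every remaining coordinate is a uniform sign.

In the first case, the coordinates are centered and exchangeable, and their sum has variance $m_0$. They are therefore uncorrelated. Hence all coordinates of $U$ are uncorrelated given $(J,\xi)$.

*Precision matrix.* Let $\Omega(u)$ have unit diagonal and entry $-\omega_e(u)/\Delta$ on edge $e$, where

$$
\omega_e(u)=\frac{1+t}{m_0}\sum_{h\in V_e}u_h-\theta\sum_{h\in S_e}u_h. \tag{10}
$$

Its other entries are zero. Let $L$ be the array obtained by deleting the second sum. It does not depend on the hidden sets, and $\|B-L\|^2\le ps\theta^2$.

*Actual and auxiliary models.* In the *actual model*, the covariates given $(J,\xi)$ are further conditioned on

$$
\Big|\theta\sum_{h\in S_e}U_h-2t\xi_e\mathbf 1\{e\text{ is active}\}\Big|\le m_0^{-1/2}\qquad\text{for every }e. \tag{11}
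$$

Then $|\omega_e|\le3/\sqrt{m_0}$ on inactive edges. On active edges, $|\omega_e|\le1/\sqrt{m_0}$ in Settings I and III, and $\omega_e=(1-t)\xi_e$ in Setting II. In particular, $|\omega_e|\le1-t/2$ always.

The *auxiliary model* omits the conditioning and clips each $\omega_e$ to $[-1+t/2,\,1-t/2]$. It is used only for calculations. Since $s\theta^2\le\log^{-5}q$, Hoeffding's inequality shows that (11) fails with conditional probability at most

$$
16p\exp\{-1/(2m_0s_0\theta^2)\}\le q^{-10}. \tag{12}
$$

The two models are thus within $q^{-8}$ in total variation for the training sample and the new subject together.

Let $\mathbf G$ be the adjacency matrix of $G$ divided by $\Delta$. Its top eigenvector is constant, and its other eigenvalues are at most $1/2$. Whenever all $|\omega_e|\le1-t/2$, the matrix $\Omega$ is positive definite. Comparing Neumann series entrywise gives, for $\Sigma=\Omega^{-1}$,

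$$
\Sigma_{jj}\le\big[\{I-(1-t/2)\mathbf G\}^{-1}\big]_{jj}\le\frac2{Rt}+2\le4. \tag{13}
$$

Appendix B verifies that the actual models belong to $\mathcal P$ in Settings I and III, and to $\mathcal P_0$ in Setting II.

For the next two lemmas, choose the hidden sets independently and uniformly from their pools.

**Lemma 5.** *In the auxiliary model of Setting I or II, let $(w_h)$ be any nonnegative statistic of the training sample with $\sum_hw_h^2\le1$. For every edge $e$,*

$$
\mathbb E\sum_{h\in S_e}w_h\le Cs_0\,n^{-1/2}q^{-\alpha/4}.
$$

*Proof.* Order $S_e$ at random. Condition on its first $s_0-1$ elements and on all other hidden sets. The last element $h^*$ is uniform over $m'=m-s_0+1$ candidates. Let $P_h$ be the law of the sample when $h^*=h$. Let $P_0$ be the law when this element is omitted, both from the covariate distribution and from (10). We may include each subject's $(J,\xi)$ in the sample.

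For one subject, the likelihood ratio of the covariates is $1+b\xi_eU_h\mathbf 1\{e\text{ is active}\}$. Its second moment under $P_0$ is $1+\pi b^2$.

Given the covariates, the two precision matrices differ only on edge $e$, and by at most $\theta$, because clipping is $1$-Lipschitz. Call their difference $E$. By (13), $\Sigma^{1/2}E\Sigma^{1/2}$ has at most two nonzero eigenvalues $\tau_1,\tau_2$, each of modulus at most $8\theta\le1/4$. The conditional likelihood ratio of the responses therefore has second moment

$$
\prod_{i=1}^2\frac{1+\tau_i}{\sqrt{1+2\tau_i}}=\prod_{i=1}^2\Big(1+\frac{\tau_i^2}{1+2\tau_i}\Big)^{1/2}\le e^{128\theta^2}.
$$

For $\Lambda_h=dP_h/dP_0$, independence and (9) give

$$
\mathbb E_0\Lambda_h^2\le\exp(N\pi b^2+128n\theta^2)\le q^{\alpha/2}.
$$

By Cauchy–Schwarz,

$$
\mathbb Ew_{h^*}=\frac1{m'}\sum_h\mathbb E_0\Lambda_hw_h\le\frac1{m'}\Big(\sum_h\mathbb E_0\Lambda_h^2\Big)^{1/2}\le\frac{q^{\alpha/4}}{\sqrt{m'}}.
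$$

Multiply by $s_0$ and use $m'\ge cnq^\alpha$. ∎

**Lemma 6.** *Let $\mathcal Q$ contain the actual models of Setting I or of Setting II. Every estimator satisfies*

$$
\operatorname{Fail}_{\mathcal Q}(\hat B)\ge H\pi\Big[1-\frac Ct\big\{\operatorname{Err}_{\mathcal Q}(\hat B)+s\theta^2\big\}^{1/2}-o(1)\Big].
$$

*Proof.* We work in the auxiliary model until the last step.

*Step 1: A necessary condition for positive definiteness.* Fix the hidden sets and the estimate, and condition on $J=a\ge1$ for the new subject. Let $D_h$ be the principal submatrix of $\hat B_h-L_h$ on block $a$. On this block,

$$
\xi^\top L(U^*)\xi=R-\frac2\Delta\cdot\frac{\Delta R}{2}(1+t)=-tR.
$$

Thus $\hat\Omega(U^*)\succeq0$ requires

$$
Y:=\sum_{h\ge0}U_h^*\,\xi^\top D_h\xi\ge tR. \tag{14}
$$

*Step 2: Bounding $Y$.* For a symmetric matrix $M$, the variable $\xi^\top M\xi$ has mean $\operatorname{tr}M$ and variance at most $2\|M\|_F^2$. Its second moment is at most $2R\|M\|_F^2$. The covariates are conditionally uncorrelated with variances at most one, so

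$$
\mathbb E\big|Y-\mathbb E(Y\mid\xi)\big|\le\sqrt{2R}\,\|D\|.
$$

With $e$ ranging over the edges of block $a$,

$$
\mathbb E(Y\mid\xi)=\xi^\top D_0\xi+\sum_e\xi_e\,\xi^\top M_e\xi,\qquad M_e=\sum_{h\in V_e}D_h+b\sum_{h\in S_e}D_h.
$$

The first term has absolute mean at most $\sqrt{2R}\|D\|$. For the second, the $\Delta R/2$ variables $\xi_e$ are orthonormal. Separating the traces gives

$$
\mathbb E\Big|\sum_e\xi_e\,\xi^\top M_e\xi\Big|
\le\Big\{\sum_e(\operatorname{tr}M_e)^2\Big\}^{1/2}+\sqrt2\sum_e\|M_e\|_F
\le C\sqrt R\Big(\sum_e\|M_e\|_F^2\Big)^{1/2}.
$$

The last square root is at most $\sqrt{m_0}\|D\|+b\sum_e\sum_{h\in S_e}\|D_h\|_F$.

Set $d_h^a=\|D_h\|_F/(t\sqrt R)$ and $w^a=d^a\mathbf 1\{\|d^a\|_2\le1\}$. Markov's inequality in (14), or the trivial bound when $\|d^a\|_2>1$, yields

$$
\mathbb P_{U^*}\{\hat\Omega(U^*)\succeq0\mid J=a\}\le C\min\{1,\|d^a\|_2\}+Cb\sum_e\sum_{h\in S_e}w_h^a. \tag{15}
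$$

*Step 3: Averaging.* The vector $w^a$ is a statistic, because $L$ does not depend on the hidden sets. By Lemma 5 and (8), the expectation of the last term in (15) is at most

$$
CRbs_0\,n^{-1/2}q^{-\alpha/4}\le\frac{CRt}{\theta\sqrt n}\,q^{-\alpha/4}=o(1).
$$

For the first term, $HR\ge p/2$ gives

$$
\frac1H\sum_a\|d^a\|_2^2\le\frac{\|\hat B-L\|^2}{t^2HR}\le\frac4{t^2}\Big(\frac{\|\hat B-B\|^2}p+s\theta^2\Big).
$$

Since $t\le1$, concavity implies

$$
\mathbb E\,\frac1H\sum_a\min\{1,\|d^a\|_2\}\le\frac2t\Big(\mathbb E\min\Big\{1,\frac{\|\hat B-B\|^2}p\Big\}+s\theta^2\Big)^{1/2}.
$$

Now sum the conditional failure probabilities over the disjoint events $J=a$, each of probability $\pi$. Passing to the actual models changes the failure probability and the truncated risk by at most $q^{-8}$. Both changes are absorbed in $o(1)$, since $H\pi\ge1/q$ and $t^2\ge1/q$. Finally, each supremum over $\mathcal Q$ is at least the corresponding average over the hidden sets. ∎

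### A.4 Proof of Theorem 2

Apply Lemma 6 in Setting I. Here $t=1$, $s\theta^2=o(1)$, and

$$
H\pi=\min\Big\{1,\frac{Hc_1^2s_0^2\log^2q}{4nN}\Big\}\ge\min\Big\{1,c\,\frac{ps^2\log^2q}{nN}\Big\}.\qquad∎
$$

### A.5 Proof of Theorem 3

Let $A$ minimize $F$ over $\mathcal C$, with $A(u)=I$ if this problem is infeasible or undefined. On $\mathcal E$, it satisfies (6). This proves (a).

For (b), add $2r_1I$ to $A_0$. On $\mathcal E$, inequality (2) gives $A(U^*)+2r_1I\succeq\Omega(U^*)\succ0$ almost surely. The squared error of each row is at most $(2r_1+2r_2)^2\le Cs^2\log q/n$.

For (c), apply Lemma 6 in Setting II. There $H\pi=1$, $t^2\asymp s^2\log q/n$, and $s\theta^2/t^2\le C/s=o(1)$. ∎

### A.6 Proof of Proposition 1

Fix an actual model of Setting III and an edge $e=jk$. In the regression for node $j$, let $V$ and $S$ index the regressors $U_hX_k$ with $h\in V_e$ and $h\in S_e$, respectively. Dropping the subscript on $Z_j$, we have

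$$
X_j=Z_V^\top\beta_V+f+\varepsilon_j,\qquad\beta_V=\frac2{m_0}\mathbf 1,\qquad f=-\theta X_k\sum_{h\in S_e}U_h .
$$

By (11), $|f|\le3|X_k|$. Consider the sample means of $Z_l\varepsilon_j$, $Z_lf$, $Z_lZ_{l'}$ for $l'\in V$, and $(f+\varepsilon_j)^2$. With probability $1-o(1)$, these are all within $C\sqrt{\log q/n}$ of their expectations, simultaneously over all nonisolated $j$ and all $l$. We work on this event.

*Step 1: The restricted solution.* Let $\beta_V+\delta$ minimize the penalized criterion among vectors supported on $V$. The sample Gram matrix on these $m_0$ coordinates has smallest eigenvalue at least $1/(2K)$. The penalty subgradients are bounded entrywise by $2\lambda$, and $\|\mathbb EZ_Vf\|_2\le K\theta\sqrt s$. The optimality equations give

$$
\|\delta\|_2\le C(\theta\sqrt s+\lambda)=o(1).
$$

*Step 2: No other coordinate is selected.* The residual is $\varepsilon_j+g$, where $g=f-Z_V^\top\delta$. Treat $\delta$ as fixed when taking expectations. We claim that $\mathbb EZ_lg=0$ for $l\notin V\cup S$.

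If $Z_l$ does not involve $X_k$, this follows by conditioning on $U$. Otherwise $Z_l=U_hX_k$. Since $\mathbb E(X_k^2\mid U)=1/(1-\omega_e^2)$, we have $\mathbb EZ_lg=\mathbb EU_h\psi$ for an odd function $\psi$ of $U_{V_e\cup S_e}$. For $h=0$, this vanishes by symmetry. For any other $h\notin V_e\cup S_e$, the two factors are independent given $(J,\xi)$. If $e$ is inactive then $\psi$ has conditional mean zero, and if $e$ is active then $U_h$ does. This proves the claim.

For $l\in S$, exchangeability makes all the values $\mathbb EZ_lg$ equal. Assumption 3 therefore gives

$$
|\mathbb EZ_lg|\le K(\theta\sqrt{s_0}+\|\delta\|_2)/\sqrt{s_0}\le C(\theta+\lambda/\sqrt s).
$$

Thus, for every $l\notin V$, the sample mean of $Z_l$ times the residual has modulus at most

$$
C\sqrt{\log q/n}+C\lambda/\sqrt s<\lambda,
$$

provided the constant in the lower bound on $\lambda$ is large enough. The restricted solution therefore satisfies the full optimality conditions. All minimizers have the same residual, and a nonzero coordinate requires this modulus to be at least $\lambda$. Hence the restricted solution is the unique minimizer.

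*Step 3: Failure on the active edge.* The variance estimates are $1+o(1)$ uniformly over these nodes. When $e$ is active for the new subject, the corresponding principal submatrix of $\hat\Omega(U^*)$ is

$$
\begin{pmatrix}1&-2\xi_e\\-2\xi_e&1\end{pmatrix}+o(1),
$$

which is indefinite. Some edge is active with probability

$$
H\pi=\min\{1,\ c_2Hs_0\theta^2/4\}\ge\min\{1,\ c\,ps\log q/n\}.\qquad∎
$$

## Appendix B. Verification of the Assumptions for the Hard Models

*Assumptions 1 and 2.* Each node has at most $\Delta(m_0+s_0)\le s$ nonzero coefficients. Each covariate is a symmetric sign, also after the conditioning in (11).

In Settings I and III, the eigenvalues of $\Omega(U)$ lie within $3/\sqrt{m_0}$ of one. For large $m_0$ they lie in $[1/K,K]$, which also gives Assumption 4. In Setting II, $0\prec\Omega(U)\preceq2I$, and (13) gives $\Sigma_{jj}(U)\le4\le K$. In all settings, $X_j$ is conditionally a centered Gaussian with variance at most $K$. Hence $\mathbb E\exp\{X_j^2/(4K)\}\le\sqrt2$.

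*Covariate second moments.* Write $\bar U=(1,U)$. In the auxiliary model, given $J=a$, the matrix $\mathbb E(\bar U\bar U^\top\mid J=a)$ has no entries between the covariates of different edges, because the $\xi_e$ are orthonormal. It equals the identity away from the active edges. On each active edge, it is a diagonal matrix with entries in $[0,1]$ plus a rank-one matrix of norm $m_0+s_0b^2$. By (12), the actual model therefore satisfies

$$
\|\mathbb E(\bar U\bar U^\top\mid J=a)\|_{\rm op}\le2+m_0+s_0b^2,\qquad
\|\mathbb E\bar U\bar U^\top-I\|_{\rm op}\le\pi(1+m_0+s_0b^2)+o(1). \tag{16}
$$

In every setting, $s_0b^2\to\infty$. The second bound is $o(1)$ in Settings I and II, by (9) and Assumption 5. It is at most $c_2+o(1)$ in Setting III.

*Assumption 3.* A linear combination of $Z_j$ has the form $v^\top U+X^\top M\bar U$, where the $j$-th row of $M$ is zero. Since $\mathbb E(X\mid U)=0$, its second moment is

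$$
\mathbb E(v^\top U)^2+\mathbb E\big[(M\bar U)^\top\Sigma(U)M\bar U\big]. \tag{17}
$$

In Settings I and III, both $\Sigma(U)$ and $\mathbb E\bar U\bar U^\top$ are as close to the identity as desired when $m_0$ is large and $c_2$ is small. This proves Assumption 3 for every fixed $K>1$.

In Setting II, $\Sigma(U)\succeq I/2$, so (17) is at least $(1/2-o(1))(\|v\|_2^2+\|M\|_F^2)$. For the upper bound, the inactive blocks of $\Sigma(U)$ have norm at most $2$, and the active block has norm at most $1/t$. Let $M^a$ contain the rows of $M$ in block $a$. By (16), the active blocks contribute at most

$$
\frac\pi t\sum_a\mathbb E\big(\|M^a\bar U\|_2^2\mid J=a\big)\le\frac{C\pi s_0}{t}\|M\|_F^2\le C\theta\|M\|_F^2,
$$

where we used $t=s_0\theta/2$ and $\pi\le\theta^2$. Thus (17) is at most $(2+o(1))(\|v\|_2^2+\|M\|_F^2)$, and Assumption 3 holds for $K\ge4$. ∎
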